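# Canonical correlation clustering: the smallest threshold and data-driven stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bühlmann, Rütimann, van de Geer and Zhang cluster covariates by canonical correlations and recommend stopping where the largest canonical correlation between clusters is smallest. We determine when this rule is right. For $q$ independent Gaussian blocks of rank $d$, it is consistent if $d/\log q$ stays above an explicit constant $c_1\approx1.27$, and inconsistent if $d/\log q$ stays below it. The failure persists however large the sample and however tight the blocks. Below $c_1$ there are infinitely many further transitions, and at each of them the largest cluster gains one block. Between transitions, the selected threshold has a Gumbel limit. For $p$ independent variables, the largest cluster jumps from $(1+o(1))\sqrt{8\log p/\log\log p}$ variables to all $p$. Finally, multiplying the selected threshold by a factor slightly above $\sqrt2$ gives a consistent rule for arbitrary block ranks, and the constant $\sqrt2$ is optimal.

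## 1 Introduction

In a linear model $\mathbf Y=\mathbf X\beta^0+\boldsymbol\varepsilon$ with an $n\times p$ design $\mathbf X$, nearly dependent columns cannot be selected one at a time. Bühlmann et al. (2013) therefore group the columns before applying a group Lasso, or a Lasso on cluster means. Their algorithm repeatedly merges the two clusters with the largest sample canonical correlation. It stops once all canonical correlations between clusters are at most $\tau$.

They prove consistency when $\tau$ lies in an interval that depends on the unknown covariance. For practical use they propose a different choice. Let $\hat\rho_{\max}(b)$ be the largest canonical correlation between clusters after $b$ merges. This sequence need not decrease, because a merged cluster spans a larger space. They stop at

$$\hat b=\arg\min_b\hat\rho_{\max}(b).\tag{1}$$

We ask whether this minimum occurs at the true clustering.

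The answer depends on what happens after the first false merge. The merged cluster is more likely than its parts to be correlated by chance with a third block. If it absorbs that block and then all the others, the truth is the global minimum. Otherwise the path keeps descending, and false merges accumulate until one cluster is large enough to grow without stopping. We compute the size of this critical cluster and the threshold at which it appears.

### 1.1 Related work and contribution

The closest results are Theorems 2.1 and 2.2 of Bühlmann et al. (2013), which give optimality for fixed $\tau$ and consistency for a suitable deterministic $\tau$. Neither covers (1), and we know of no later analysis of it. Bunea et al. (2020) obtain minimax separation rates for variable clustering under other criteria. Devijver and Gallopin (2018) select a block-diagonal covariance by a penalized likelihood.

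For independent variables, the *first* merge occurs at the largest sample correlation. Its square is about $4\log p/n$ and has a Gumbel limit under growth conditions on $p$ (Jiang, 2004; Cai and Jiang, 2011). Hero and Rajaratnam (2011) study the thresholded correlation graph. Rule (1) concerns the *collapse* into one cluster, which this graph does not determine.

Growth from a rare critical set is familiar from bootstrap and jigsaw percolation (Janson et al., 2012; Gravner and Sivakoff, 2013; Cooley et al., 2018). Finest admissible partitions also arise in the cumulative merging of Ménard and Singh (2015). We borrow the general strategy of this literature, including the device of examining the first cluster that exceeds a given size (Aizenman and Lebowitz, 1988). We also use the large deviation rate for the largest Wishart eigenvalue (Majumdar and Vergassola, 2009; Husson and McKenna, 2023).

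Two facts make the present process tractable. The merge events along any fixed dendrogram are exactly independent. Moreover, the Wishart rate is supermodular in the two dimensions, so the cheapest way to build a critical cluster is to add one block at a time.

Section 2 describes the setting, Section 3 analyzes (1), and Section 4 corrects it. The proofs are collected in Section 6.

## 2 The smallest feasible threshold

For disjoint sets $G,G'$ of variables, let $\hat\rho_{\rm can}(G,G')$ be the largest cosine between a vector in the column span of $\mathbf X^{(G)}$ and one in that of $\mathbf X^{(G')}$. Centering the columns would only replace $n$ by $n-1$ below. For a partition $\mathcal G$, let $\hat\rho_{\max}(\mathcal G)$ be the maximum of $\hat\rho_{\rm can}$ over pairs of clusters. The partition is *$\tau$-separated* if $\hat\rho_{\max}(\mathcal G)\le\tau$. The *trivial* partition, with one cluster, is always $\tau$-separated.

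By Theorem 2.1 of Bühlmann et al. (2013), the algorithm returns a $\tau$-separated partition $\hat{\mathcal G}(\tau)$ that refines all others. We take the first minimizer in (1) among steps with at least two clusters. The rule then returns $\hat{\mathcal G}(\hat\tau)$, where

$$\hat\tau=\min\{\hat\rho_{\max}(\mathcal G):\ \mathcal G\text{ nontrivial}\}.$$

The rows of $\mathbf X$ are i.i.d. $\mathcal N_p(0,\Sigma)$. We assume that $\Sigma$ has positive diagonal and is block-diagonal with respect to $\mathcal G^0=\{G_1,\dots,G_q\}$, $q\ge2$. Put

$$d_r=\operatorname{rank}(\Sigma_{G_r,G_r}),\qquad L=\log q,\qquad D=d_{\max}+L,\qquad h=\frac{\sqrt{d_{\max}}+\sqrt L}{\sqrt n}.$$

For a nontrivial partition of one block, take the largest population canonical correlation between two of its parts. Let $\kappa$ be the minimum over all blocks and all such partitions, with $\kappa=1$ if every block is a single variable. All parameters may depend on $n\to\infty$, and we assume

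$$D\to\infty,\qquad D=o(n),\qquad \kappa\ge7h.\tag{A}$$

For equal ranks, the last condition is weaker than the separation condition in Theorem 2.2 of Bühlmann et al. (2013), which forces $\kappa>8h$.

We write *whp* for "with probability tending to one". Under (A), whp no block is split by $\hat{\mathcal G}(\hat\tau)$ (Lemma 6.2). We measure the remaining error by two numbers:

- $\hat m$, the largest number of blocks in one cluster;
- $\hat N$, the number of blocks that share their cluster with another block.

## 3 Theoretical results for the stopping rule

Let $\pi(a,b;\tau)$ be the probability that two independent uniform subspaces of $\mathbb R^n$, of dimensions $a\wedge n$ and $b\wedge n$, have canonical correlation above $\tau$. It is symmetric and nondecreasing in $a$ and $b$, and it is unchanged if one subspace is fixed. In this section all ranks equal $d$, and we write

$$\pi_j(\tau)=\pi(jd,d;\tau),\qquad \mu_k(\tau)=q^k\prod_{j=1}^{k-1}\pi_j(\tau).$$

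### 3.1 Ranks of order at least $\log q$

With $u_\pm=(\sqrt a\pm\sqrt b)^2$, define

$$I(a,b,s)=\int_{u_+}^{s}\frac{\sqrt{(u-u_-)(u-u_+)}}{2u}\,du\quad(s>u_+),$$

and $I(a,b,s)=0$ for $s\le u_+$. This function is continuous on $[0,\infty)^3$, homogeneous of degree one, and convex in $s$. Put

$$I_j(x)=I(j,1,x),\qquad F_k(x)=\frac1k\sum_{j=1}^{k-1}I_j(x),\qquad F(x)=\max_{k\ge1}F_k(x).$$

**Proposition 3.1.** *The function $F$ is continuous and increases strictly from $0$ to $\infty$ on $[4,\infty)$. For each $k\ge1$, the equation*

$$I_1(x)+\dots+I_k(x)=(k+1)I_{k+1}(x)$$

*has a unique solution $x_k>4$, and $x_0:=4<x_1<x_2<\cdots\to\infty$. For $x_{k-1}<x<x_k$, the maximum defining $F(x)$ is attained only by $F_{k+1}$. Moreover,*

$$I(a,b,x)\ge I_a(x)+I_b(x)-I_1(x)\qquad(a,b\ge1).\tag{2}$$

The constants $c_k=1/F(x_k)=1/I_{k+1}(x_k)$ therefore decrease strictly to zero. We set $c_0=\infty$. The closed form (4) below gives

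$$c_1\approx1.27,\qquad c_2\approx0.33,\qquad c_3\approx0.14.$$

For $0<c<\infty$, let $\xi=\xi(c)>4$ solve $F(\xi)=1/c$.

**Theorem 3.1.** *Assume (A), $d_r\equiv d$, and $d/L\to c\in(0,\infty]$.*

1. *If $c>c_1$, then $\hat{\mathcal G}(\hat\tau)=\mathcal G^0$ whp.*
2. *If $c<c_1$, then $\hat N=q^{2-cI_1(\xi)+o_P(1)}$, where $0<2-cI_1(\xi)<1$. In particular, $\hat{\mathcal G}(\hat\tau)\ne\mathcal G^0$ whp.*
3. *If $c<\infty$, then $n\hat\tau^2/d\to\xi$ in probability.*
4. *If $c_k<c<c_{k-1}$, then $\hat m=k$ whp. Furthermore, define $\tau_n$ by $\mu_{k+1}(\tau_n)=2$, and let $\Lambda=\sum_{j=1}^kI_j'(\xi)$. Then*
$$\mathbb P\big[\Lambda n(\hat\tau^2-\tau_n^2)\le y\big]\to\exp(-e^{-y})\qquad(y\in\mathbb R).$$

Section 6.4 contains the proof. The transition points involve neither $n$ nor the correlations within blocks. More observations shrink all chance correlations at the same rate, whereas (1) depends only on their order.

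### 3.2 Small ranks and pure noise

When $d=o(L)$, the critical cluster contains a growing number of blocks. Put

$$\delta=\sqrt{\tfrac12\,dL\log(L/d)},\qquad \nu=\sqrt{\frac{8L}{d\log(L/d)}}.$$

**Theorem 3.2.** *Assume (A) and $d_r\equiv d=o(L)$. Then*

$$-n\log(1-\hat\tau^2)=2L+(2+o_P(1))\delta,\qquad \hat m=(1+o_P(1))\nu,\qquad \hat N=q\,e^{-(1+o_P(1))\delta}.$$

This is proved in Section 6.5. In particular, let $\Sigma=I_p$ with $p\to\infty$ and $\log p=o(n)$. Then

$$-n\log(1-\hat\tau^2)=2\log p+(1+o_P(1))\sqrt{2\log p\,\log\log p}.$$

At $\tau=\hat\tau$, almost all variables are still singletons, and the largest cluster has about $\sqrt{8\log p/\log\log p}$ members. For every smaller $\tau$, all $p$ variables form one cluster.

## 4 A consistent data-driven rule

We now allow unequal ranks. Although $\hat\tau$ may be too small, it is asymptotically never too small by more than a factor $\sqrt2$.

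**Theorem 4.1.** *Assume (A), with arbitrary ranks $d_1,\dots,d_q$.*

1. *For every fixed $\lambda\in(\sqrt2,2]$, whp $\hat{\mathcal G}(\lambda\hat\tau)=\mathcal G^0$.*
2. *If $d_{\max}=o(L)$, then for every fixed $\lambda<\sqrt2$, whp $\hat{\mathcal G}(\lambda\hat\tau)\ne\mathcal G^0$.*

The proof is in Section 6.6. For example, one may replace (1) by

$$\tilde b=\min\Big\{b:\ \hat\rho_{\max}(b)\le\tfrac32\min_{b'}\hat\rho_{\max}(b')\Big\}.\tag{3}$$

This uses the same path as (1) and requires no knowledge of $q$, the ranks, or $\kappa$. With (3), the cluster group Lasso and the cluster representative Lasso coincide whp with their versions based on the true blocks.

**Remark.** The constant $\sqrt2$ is also attained with only three blocks, of ranks $(d,d,1)$ with $d\to\infty$. By Lemma 6.1, the true partition has $n\hat\rho_{\max}^2\sim4d$ in probability. Merging the two large blocks lowers this to $2d$.

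## 5 Conclusions

For equal ranks, the behavior of rule (1) is as follows.

| Regime | Blocks in the largest cluster | Blocks wrongly merged |
|---|---|---|
| $d/L\to c>c_1$ | $1$ | $0$ |
| $d/L\to c\in(c_k,c_{k-1})$, $k\ge2$ | $k$ | $q^{2-cI_1(\xi)+o(1)}$ |
| $d=o(L)$ | $(1+o(1))\nu$ | $qe^{-(1+o(1))\delta}$ |

The rule recovers all but a vanishing fraction of the blocks in each regime, but exact recovery requires large blocks. Rule (3) is exact in all three regimes and also for unequal ranks.

The results are asymptotic and assume independent Gaussian blocks. They do not decide consistency at $c=c_1$, and they do not cover $d_{\max}$ or $\log q$ proportional to $n$.

## 6 Proofs

### 6.1 Proof of Proposition 3.1

Let $e_j^\pm=(\sqrt j\pm1)^2$. Both increase with $j\ge1$, so $I_j(x)$ decreases in $j$, strictly while it is positive. On a bounded interval only finitely many $I_j$ are nonzero. Thus $F$ is locally a maximum of finitely many $F_k$ with $k\ge2$, and its stated properties follow.

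For $j<l$, the ratio

$$R(x)=\frac{I_j'(x)}{I_l'(x)}=\left(\frac{(x-e_j^-)(x-e_j^+)}{(x-e_l^-)(x-e_l^+)}\right)^{1/2}$$

is strictly decreasing on $(e_l^+,\infty)$. Hence $I_j(x)\ge\int_{e_l^+}^xR\,I_l'>R(x)I_l(x)$, which says that $(I_j/I_l)'<0$. So $I_j/I_l$ decreases strictly from $\infty$ to $1$ on this interval. This gives existence and uniqueness of $x_k$, and $x_k>e_{k+1}^+\to\infty$.

It also shows that, for $x>4$,

$$(k+2)(F_{k+2}-F_{k+1})=I_{k+1}-F_{k+1}$$

has the sign of $x-x_k$. At $x_k$ we have $I_{k+2}<I_{k+1}=F_{k+2}$, so $x_k<x_{k+1}$. The claim about the maximizer follows from these signs.

For $s>u_+$, differentiation under the integral gives

$$\partial_bI(a,b,s)=-\int_{u_+}^s\frac{u+a-b}{2u\sqrt{(u-u_-)(u-u_+)}}\,du=-\operatorname{arcosh}\frac{s+b-a}{2\sqrt{sb}}.$$

This vanishes at $s=u_+$, and the derivative is zero for $s<u_+$. So $\partial_bI$ is nondecreasing in $a$, and integrating over $[1,b]$ gives (2). By Euler's identity we also obtain, for $s>u_+$,

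$$I(a,b,s)=\tfrac12\sqrt{(s-u_-)(s-u_+)}-a\operatorname{arcosh}\frac{s+a-b}{2\sqrt{sa}}-b\operatorname{arcosh}\frac{s+b-a}{2\sqrt{sb}}.\tag{4}$$

$\Box$

### 6.2 Tail bounds and reduction to random subspaces

We use two known results on an $a\times b$ matrix $\Gamma$ of independent standard normal entries.

**(DS)** For $a\ge b$ and $x>0$, each of the events $\sigma_{\max}(\Gamma)>\sqrt a+\sqrt b+x$ and $\sigma_{\min}(\Gamma)<\sqrt a-\sqrt b-x$ has probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(LD)** If $a/D\to\alpha$ and $b/D\to\beta$ with $\alpha,\beta\in(0,\infty)$, then $\|\Gamma\|^2/D$ satisfies a large deviation principle at speed $D$. The rate is $I(\alpha,\beta,\cdot)$ on $[(\sqrt\alpha+\sqrt\beta)^2,\infty)$ and infinite elsewhere. This is the identity covariance case of Husson and McKenna (2023, Theorem 2.13).

**Lemma 6.1.** *Let $D\to\infty$ and $D=o(n)$, and fix $C,\epsilon>0$. The following hold for large $n$, uniformly over $1\le a,b\le CD$ and $n\tau^2\le CD$.*

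(a) *$\log\pi(a,b;\tau)=-I(a,b,n\tau^2)+o(D)$.*

(b) *If $(\sqrt a+\sqrt b)^2\ge n\tau^2+\epsilon D$, then $\pi(a,b;\tau)\ge1-e^{-\gamma D}$ for some $\gamma=\gamma(C,\epsilon)>0$.*

(c) *There is $C'=C'(C)$ such that $M=\lceil C'D\rceil$ satisfies $\pi(M,1;\tau)\ge1-e^{-3D}$.*

*Proof.* Take the span of the first $a$ coordinate vectors and the span of a standard Gaussian $n\times b$ matrix $Z$. Let $\Gamma$ consist of the first $a$ rows of $Z$. The canonical correlation is $\rho=\max_v\|\Gamma v\|/\|Zv\|$. Applying (DS) to $Z$ with $x=(nD)^{1/4}$ gives

$$\sqrt n\,\rho=(1+o(1))\|\Gamma\|\quad\text{outside an event of probability at most }2e^{-\sqrt{nD}/2}.\tag{5}$$

This probability is negligible at speed $D$.

By passing to subsequences, assume $a/D\to\alpha$ and $b/D\to\beta$, and by symmetry $\beta\le\alpha$. If $\beta>0$, then (a) follows from (LD). Suppose $\beta=0$. For the upper bound on $\pi$, enlarge both dimensions by a small multiple of $D$ and use continuity of $I$. For the lower bound, keep only the first column of $\Gamma$, or only its first entry if $\alpha=0$. The resulting $\chi^2$ tail has rate $I(\alpha,0,\cdot)$.

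In all cases $\|\Gamma\|/\sqrt D\ge\sqrt\alpha+\sqrt\beta-o_P(1)$. Gaussian concentration about the median gives (b). Part (c) follows from (5) and (DS) with $b=1$. $\Box$

The column spans $V_1,\dots,V_q$ of the blocks are independent and uniform, of dimensions $d_1,\dots,d_q$. For a set $S$ of blocks, let $V_S=\sum_{r\in S}V_r$. Two disjoint sets are *linked* at level $\tau$ if their spans have canonical correlation above $\tau$. In a $\tau$-separated partition, a block linked to a subset of a cluster belongs to that cluster.

Let $\mathcal P(\tau)$ be the finest $\tau$-separated partition of the set of blocks. It is obtained by successively merging linked sets. Let $\tau_*$ be the smallest $\tau$ for which $\mathcal P(\tau)$ is nontrivial, and let $\tau_0=\hat\rho_{\max}(\mathcal G^0)\ge\tau_*$.

**Lemma 6.2.** *Under (A), $\sum_{r<l}\pi(d_r,d_l;2.05h)\to0$. Whp, $\hat\tau=\tau_*$ and $\hat{\mathcal G}(\tau)=\mathcal P(\tau)$ for all $\tau\le2\hat\tau$.*

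*Proof.* By (5) and (DS), each summand is at most

$$\exp\{-(2\sqrt L+0.04\sqrt D)^2/2\}+2e^{-\sqrt{nD}/2}$$

for large $n$. This proves the first claim, and so $\hat\tau\le\tau_0\le2.05h$ whp.

Whiten block $r$ to obtain a standard Gaussian $n\times d_r$ matrix $Z_r$. By (DS) with $x=\sqrt{2L}+D^{1/4}$, whp

$$\max_r\|Z_r^TZ_r/n-I\|\le\eta=(2\sqrt2+o(1))h.$$

On this event, two linear combinations within a block that have population correlation at least $\kappa$ have sample correlation at least $(\kappa-\eta)/(1+\eta)>4.1h$. So no partition that splits a block is $4.1h$-separated. The remaining claims follow. $\Box$

From now on we work with $\tau_*$ and $\mathcal P(\tau)$.

### 6.3 Formation and growth of a critical cluster

**Lemma 6.3.** *Fix a rooted binary tree whose leaves are distinct blocks. The probability that, at every internal node, the two child sets $S,S'$ are linked equals*

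$$\prod_{\rm nodes}\pi\Big(\sum_{r\in S}d_r,\ \sum_{r\in S'}d_r;\ \tau\Big).$$

*Conditionally on this event, the span of all the leaves is uniform.*

*Proof.* The event is invariant under a simultaneous rotation of the subspaces, which gives the second claim. The two subtrees of the root involve independent subspaces. Given their events, their spans are therefore independent and uniform. The formula follows by induction. $\Box$

A *$k$-chain* is a sequence $(r_1,\dots,r_k)$ of distinct blocks such that $r_{j+1}$ is linked to $\{r_1,\dots,r_j\}$ for every $j<k$. A chain lies within one cluster of any $\tau$-separated partition.

**Lemma 6.4.** *Let $d_r\equiv d$ and $k^2\le q$. The expected number of ordered pairs of $k$-chains with exactly $m\ge1$ common blocks is at most $k^{2m}\mu_k^2/\mu_m$. Consequently,*

$$\mathbb P[\text{there is no }k\text{-chain}]\le4\sum_{m=1}^kk^{2m}/\mu_m.$$

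*Proof.* A given sequence is a chain with probability $\Pi=\pi_1\cdots\pi_{k-1}$. Take two sequences and condition on all subspaces in the first. Let $j_1<\dots<j_m$ be the positions of the common blocks in the second.

The first $j_1-1$ blocks of the second sequence are new. Given that they form a chain, their span is uniform by Lemma 6.3. Hence the first $j_1$ entries form a chain with conditional probability $\pi_1\cdots\pi_{j_1-1}$. Each later new block, at position $j$, contributes a factor $\pi_{j-1}$. Drop the requirements at $j_2,\dots,j_m$. Since $j_i\ge i$, both sequences are chains with probability at most

$$\Pi^2\Big/\prod_{i=2}^m\pi_{j_i-1}\le\Pi^2/(\pi_1\cdots\pi_{m-1}).$$

There are at most $k^{2m}q^{2k-m}$ such pairs, which proves the first claim. Disjoint sequences give independent events, and the expected number of chains is at least $\mu_k/2$. Chebyshev's inequality proves the second claim. $\Box$

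The next lemma bounds all ways of forming a large cluster.

**Lemma 6.5.** *Let $d_r\equiv d$, $K\ge2$ and $\epsilon\ge0$. Suppose that $J_1\ge\dots\ge J_{K-1}\ge J_K:=L$ satisfy*

$$\pi(ad,bd;\tau)\le\exp(-J_a-J_b+J_1+\epsilon)\qquad(1\le a,b<K).$$

*Put*

$$B=(16e^{2\epsilon})^K\exp\Big(KL-\sum_{j<K}J_j\Big),\qquad g=\min_{j<K}(J_j-J_{j+1}).$$

*The probability that $\mathcal P(\tau)$ has a cluster of at least $K$ blocks is at most $B$. The probability that it has such a cluster while no $K$-chain exists is at most $Be^{-g}$.*

*Proof.* Consider the merge tree of the first cluster that reaches at least $K$ blocks. Its proper subtrees have fewer than $K$ leaves, so it has at most $2K-2$ leaves. There are at most $16^K$ such shapes. By Lemma 6.3, the expected number of realized labelings of a given shape is at most $e^{E+2K\epsilon}$, where

$$E=L\cdot\#\{\text{leaves}\}-\sum_{\rm nodes}(J_a+J_b-J_1)$$

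and $a,b$ are the child sizes at a node.

Let $w_j=L-J_j$, which is nonpositive and nondecreasing in $j$. Let $W(k)=L+\sum_{j<k}w_j$. We show by induction that every subtree with $k$ leaves has $E\le W(k\wedge K)$. This holds for a leaf. At a node with child sizes $a,b<K$, put $b'=b\wedge(K-a)$. Then

$$\begin{aligned}E&\le W(a)+W(b)-J_a-J_b+J_1=W(a+1)+\sum_{j=2}^bw_j\\&\le W(a+1)+\sum_{j=2}^{b'}w_j\le W(a+1)+\sum_{j=a+1}^{a+b'-1}w_j=W(a+b').\end{aligned}$$

Since $W(K)=KL-\sum_{j<K}J_j$, the first bound follows.

Suppose that some node has $a,b\ge2$. If $b'<b$, we discarded the term $w_b\le-g$. If $b'=b$, we replaced $w_2$ by $w_{a+1}\ge w_2+g$. Either way, the whole tree has $E\le W(K)-g$. A tree without such a node adds one leaf at a time, so it gives a $K$-chain. $\Box$

Finally, sufficiently large clusters absorb everything.

**Lemma 6.6.** *Assume (A) and $n\tau^2\le CD$, and take $M$ from Lemma 6.1(c).*

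(a) *If $q\ge D^4$, then whp every nontrivial $\tau$-separated partition of the blocks has fewer than $M$ blocks in each cluster.*

(b) *If $d_r\equiv d=O(L)$, $k\le L$ and $q\pi_k\ge L^3$, the same holds with $k$ in place of $M$.*

*Proof.* (a) Fix disjoint sets $R_1,\dots,R_m$ of $M$ blocks each, where $m=\lfloor q/M\rfloor$. With probability at least $1-q^2e^{-3D}$, each $R_i$ is linked to every block outside it.

Any set $S$ of $M$ blocks is disjoint from at least $m-M$ of the $R_i$. Given $V_S$, each of these independently has all its blocks linked to $S$, with probability at least $1-Me^{-3D}\ge1/2$. So the probability that some $S$ has no such $R_i$ is at most $q^M2^{M-m}$. This tends to zero, because $ML=O(D^2)$ and $m$ is at least of order $D^3$. Outside these two exceptional events, a cluster containing $S$ contains some $R_i$, and hence every block.

(b) Here $q\ge D^4$ for large $n$. The number of blocks linked to a given set of $k$ blocks is $\operatorname{Bin}(q-k,\pi_k)$. By Chernoff's bound, it is below $M$ with probability at most $e^{-L^3/16}$. There are at most $e^{L^2}$ such sets. So whp every cluster of at least $k$ blocks has at least $M$, and (a) applies. $\Box$

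To count errors, let $Y(\tau)$ be the number of linked pairs of single blocks. The link events are pairwise independent, as one sees by conditioning on a shared block. Hence

$$Y(\tau)/\mathbb EY(\tau)\to1\text{ in probability whenever }\mathbb EY(\tau)\to\infty.\tag{6}$$

Every linked pair lies within a cluster of $\mathcal P(\tau)$. Every cluster of at least two blocks contains a linked pair, namely its first merge. Therefore

$$Y(\tau_*)/\hat m\le\hat N\le\hat m\,Y(\tau_*).\tag{7}$$

### 6.4 Proof of Theorem 3.1

**The case $c=\infty$.** Put $n\tau^2=5d$. Lemma 6.2 gives $\tau_0\le\tau$ whp. Since $(\sqrt2+1)^2>5$ and $q^3=e^{o(D)}$, Lemma 6.1(b) shows that whp every pair of blocks is linked to every third block. The true partition is then the only nontrivial $\tau$-separated partition of the blocks. This proves part 1 in this case.

From now on $c<\infty$. If $n\tau^2/d\to x$, Lemma 6.1(a) gives, for fixed $j$ and $m$,

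$$\pi_j=q^{-cI_j(x)+o(1)},\qquad\mu_m=q^{m(1-cF_m(x))+o(1)}.\tag{8}$$

By (2), the tail hypothesis of Lemma 6.5 holds for any fixed $K$, with $J_j=dI_j(x)$ for $j<K$ and $\epsilon=o(L)$.

**The threshold.** Let $x<\xi$, and fix $k$ with $I_k(x)=0$. All the exponents of $\mu_m$ in (8) are positive, so a $k$-chain exists whp by Lemma 6.4. By Lemma 6.6(b), $\mathcal P(\tau)$ is trivial whp. Thus $\tau_*>\tau$.

Let $x>\xi$, and let $K\ge2$ maximize $F_K(x)$. The inequality $F_K\ge F_{K-1}$ gives $I_{K-1}(x)\ge F_K(x)>1/c$. Hence $J_{K-1}\ge L$ for large $n$, and Lemma 6.5 applies with

$$B=q^{K(1-cF(x))+o(1)}\to0.$$

Thus whp $\tau_*\le\tau$. This proves part 3.

**The largest cluster.** Let $c_k<c<c_{k-1}$ and $K=k+1$. Then $x_{k-1}<\xi<x_k$, and Proposition 3.1 gives

$$cF_m(\xi)<1\quad(m<K),\qquad cF_K(\xi)=1,\qquad cI_K(\xi)<1<cI_{K-1}(\xi).\tag{9}$$

Take $n\tau^2=xd$ with $x$ slightly above $\xi$, so that the strict inequalities persist. Whp $\mathcal P(\tau_*)$ is nontrivial and $\tau$-separated. Lemma 6.4 gives $\hat m\ge k$, and Lemma 6.6(b) gives $\hat m<K$. This proves the first claim in part 4. With $k=1$, it also proves part 1.

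**The number of errors.** Let $c<c_1$. Lemma 6.6(b), applied with some $x>\xi$ and a $k$ such that $I_k(x)=0$, shows that $\hat m$ is bounded whp. Since $\xi>x_1$,

$$I_1(\xi)/2=F_2(\xi)<F(\xi)=1/c<I_1(\xi).$$

So $0<2-cI_1(\xi)<1$. Apply (6) and (8) at values of $x$ on either side of $\xi$, and let these approach $\xi$. Monotonicity of $Y$ and (7) give part 2.

**The limit law.** Assume (9) again. By (8), $n\tau_n^2/d\to\xi$. Fix $y$ and put $n\tau^2=n\tau_n^2+y/\Lambda$. We first show that

$$\mu_K(\tau)\to2e^{-y}.\tag{10}$$

For $b\le a$ and $a+b<n$, the null canonical correlations $1>\rho_1>\dots>\rho_b>0$ have density proportional to

$$\prod_i\rho_i^{a-b}(1-\rho_i^2)^{(n-a-b-1)/2}\prod_{i<j}(\rho_i-\rho_j)(\rho_i+\rho_j)$$

(Anderson, 1984, Section 13.4). This is log-concave on a convex domain. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\pi(a,b;\tau)$ is log-concave in $\tau$.

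The convex functions $v\mapsto-d^{-1}\log\pi_j(v\sqrt{d/n})$ converge pointwise to the differentiable function $I_j(v^2)$. Their difference quotients over intervals shrinking to $\sqrt\xi$ therefore converge to its derivative there. It follows that

$$\log\pi_j(\tau)-\log\pi_j(\tau_n)\to-I_j'(\xi)\,y/\Lambda.$$

Summing over $j<K$ proves (10).

Next apply Lemma 6.5 with $x=\xi$. By (9), $B=q^{o(1)}$ and $g/L$ is bounded away from zero. So whp a trivial $\mathcal P(\tau)$ requires a $K$-chain. Conversely, by Lemma 6.6(b), whp any $K$-chain makes $\mathcal P(\tau)$ trivial. Let $Q$ count the $K$-chains with $r_1<r_2$. Then

$$\mathbb P[\tau_*\le\tau]=\mathbb P[Q=0]+o(1),\qquad\mathbb EQ\to e^{-y}.$$

The indicator of a sequence is independent of the family of indicators of all sequences disjoint from it. By Arratia et al. (1989, Theorem 1),

$$|\mathbb P[Q=0]-e^{-\mathbb EQ}|\le b_1+b_2.$$

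Here $b_1$ sums the products of probabilities over overlapping pairs, and $b_2$ sums the joint probabilities over distinct overlapping pairs. We have $b_1=O(\mu_K^2/q)\to0$. Pairs with $m<K$ common blocks contribute $O(\mu_K^2/\mu_m)\to0$ to $b_2$, by Lemma 6.4 and (9).

It remains to treat two different orderings $r,r'$ of the same $K$ blocks. If $\{r_1',r_2'\}\ne\{r_1,r_2\}$, let $r_j$ be whichever of $r_1',r_2'$ comes later in $r$. Otherwise let $i\ge3$ be the first position where the orderings differ, and define $j>i$ by $r_j=r_i'$. In both cases $j\ge3$, and if $r'$ is a chain then $r_j$ is linked to a specified proper subset of $\{r_1,\dots,r_{j-1}\}$.

Reveal the blocks in the order $r$. The joint probability is at most $\Pi\,\pi_{j-2}/\pi_{j-1}$, where $\Pi=\pi_1\cdots\pi_{K-1}$. The ratio tends to zero by (8), because $I_{j-2}(\xi)>I_{j-1}(\xi)$. These pairs thus contribute $o(\mu_K)$. Hence $b_2\to0$, and part 4 follows. $\Box$

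### 6.5 Proof of Theorem 3.2

Write $T(\tau)=-\frac n2\log(1-\tau^2)$. We need a finer estimate than Lemma 6.1(a).

**Lemma 6.7.** *Let $L\to\infty$, $L=o(n)$ and $n\tau^2\asymp L$. Uniformly for $1\le a,b\le\epsilon_nL$, where $\epsilon_n\to0$,*

$$\log\pi(a,1;\tau)=-T(\tau)+\tfrac a2\log\tfrac La+O(a+\log L),$$

$$\log\pi(a,b;\tau)\le-T(\tau)+\tfrac a2\log\tfrac La+\tfrac b2\log\tfrac Lb+O(a+b+\log L).$$

*Proof.* For $b=1$, the squared canonical correlation has the $\operatorname{Beta}(a/2,(n-a)/2)$ density $f$. For large $n$, we have $(\log f)'\le-n/4$ on $[\tau^2,1)$ and $(\log f)'\ge-n$ on $[\tau^2,\tau^2+1/n]$. By Stirling's formula,

$$\pi(a,1;\tau)\asymp f(\tau^2)/n=(n\tau^2)^{-1}(n\tau^2/a)^{a/2}e^{-T(\tau)+O(a)}.$$

This is the first claim.

Now let $U,V$ have dimensions $a,b$ and canonical correlation $\rho$, attained at a unit vector $e\in V$. Given $U$ and $V$, draw $v$ uniformly from the unit sphere of $V$. Since $e$ is an eigenvector of $P_VP_UP_V$, we have $\|P_Uv\|^2\ge\rho^2\langle v,e\rangle^2$.

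Put $\eta=b/L$. The unit sphere of $V$ is covered by at most $(3/\sqrt\eta)^b$ caps of Euclidean radius $\sqrt\eta$. So $\langle v,e\rangle^2\ge1-\eta$ with conditional probability at least $(\sqrt\eta/3)^b$. Unconditionally, $v$ is uniform on the unit sphere of $\mathbb R^n$ and independent of $U$. Thus

$$\pi(a,b;\tau)\le(3/\sqrt\eta)^b\,\pi(a,1;\tau\sqrt{1-\eta}).$$

Since $T(\tau\sqrt{1-\eta})=T(\tau)-O(b)$, the second claim follows from the first. $\Box$

Let $\omega=L/d\to\infty$ and $A=\frac d4\log\omega$. Then

$$A\nu=\delta,\qquad\nu\delta=2L,\qquad\nu\to\infty,\qquad\nu=o(\sqrt L),\qquad A+\log L=o(\delta).$$

We have $\log(\omega/\nu)=\frac12\log\omega+O(\log\log\omega)$, and $|j\log(\nu/j)|=O(\nu)$ for $1\le j\le3\nu$. Uniformly in this range,

$$\tfrac{jd}2\log\tfrac L{jd}=Aj+O(\nu d\log\log\omega)=Aj+o(\delta).$$

Fix $z\in(0,2)$ and define $\tau_z$ by $T(\tau_z)=L+z\delta$. Lemma 6.7 and the inequality $\pi_j\ge\pi(jd,1;\tau_z)$ give, uniformly for $a,b,j\le3\nu$,

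$$\begin{aligned}\log\pi(ad,bd;\tau_z)&\le-L-z\delta+A(a+b)+o(\delta),\\ \log\pi_j&=-L-z\delta+Aj+o(\delta).\end{aligned}\tag{11}$$

Summing over $j$ gives, uniformly for $m\le3\nu$,

$$\log\mu_m=L\big(1-2zu+u^2+o(1)\big),\qquad u=m/\nu.\tag{12}$$

**The threshold.** Let $z<1$ and $k=\lceil2\nu\rceil$. The quadratic in (12) is at least $1-z^2>0$, and $k\log k=o(L)$. By Lemma 6.4, a $k$-chain exists whp. Also $q\pi_k=e^{(2-z+o(1))\delta}\ge L^3$. Lemma 6.6(b) gives $\tau_*>\tau_z$ whp.

Let $z>1$. By (11), Lemma 6.5 applies with $K=\lfloor\nu\rfloor$, $\epsilon=o(\delta)$ and $J_j=L+z\delta-A(j+1)$ for $j<K$. It gives

$$\log B=(2-2z+o(1))L\to-\infty.$$

So $\tau_*\le\tau_z$ whp. Together the two bounds prove the first assertion.

**The largest cluster.** Keep $z>1$, so that whp $\mathcal P(\tau_*)$ is nontrivial and $\tau_z$-separated. If $0<u<z-\sqrt{z^2-1}$, the quadratic in (12) is positive on $[0,u]$. Lemma 6.4 then gives $\hat m\ge\lfloor u\nu\rfloor$ whp. If $z<u<3$, then $q\pi_{\lceil u\nu\rceil}\ge L^3$ by (11), and Lemma 6.6(b) gives $\hat m<\lceil u\nu\rceil$ whp. Letting $z\downarrow1$ shows that $\hat m/\nu\to1$ in probability.

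**The number of errors.** By (6) and (11), $Y(\tau_z)=qe^{-(z+o_P(1))\delta}$. Let $z$ approach $1$ from both sides. The last assertion follows from (7), since $\log\hat m=o_P(\delta)$. $\Box$

### 6.6 Proof of Theorem 4.1

**Part 1.** By Lemma 6.2, it suffices to show that $\tau_0\le\lambda\tau_*$ whp. Order the ranks as $d_1\ge\dots\ge d_q$. Fix $\eta\in(0,1)$ and define the deterministic level $t$ by

$$\sum_{r<l}\pi(d_r,d_l;\lambda t)=\eta.\tag{13}$$

Then $\mathbb P[\tau_0>\lambda t]\le\eta$. We show that $\mathcal P(t)$ is trivial whp, that is, $\tau_*>t$. The claim then follows because $\eta$ is arbitrary.

Put $s=nt^2$. Lemma 6.2 gives $s=O(D)$. Suppose that $s=o(D)$ along a subsequence. Then $\pi(1,1;\lambda t)=e^{-o(D)}$, so (13) forces $L=o(D)$ and $d_1\sim D$. Lemma 6.1(b) now gives $\pi(d_1,d_2;\lambda t)\to1$, contradicting (13). Hence $s\asymp D$.

Choose $\epsilon>0$ with $2(1+\epsilon)<\lambda^2$, and take $M$ from Lemma 6.1(c) for the level $t$. By passing to subsequences, it suffices to treat two cases.

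*Case 1: $d_1+d_2\ge(1+\epsilon)s$.* By Lemma 6.1(b), whp blocks $1$ and $2$ are linked, and $\{1,2\}$ is linked to each of the blocks $3,\dots,q\wedge M$. If $q>M$, then $\{1,\dots,M\}$ is linked to every remaining block with probability at least $1-qe^{-3D}$. So $\mathcal P(t)$ is trivial whp.

*Case 2: $d_1+d_2<(1+\epsilon)s$.* Every pair satisfies $(\sqrt{d_r}+\sqrt{d_l})^2\le v:=2(1+\epsilon)s$. Thus, for some constant $\gamma>0$,

$$I(d_r,d_l,\lambda^2s)\ge\int_v^{\lambda^2s}\frac{u-v}{2u}\,du\ge4\gamma D.$$

By Lemma 6.1(a), the pairs $r<l\le e^{\gamma D}$ contribute $o(1)$ to (13).

Fix $\theta\in(2/\lambda^2,1)$. We claim that for large $n$ there is an index $l$ with

$$e^{\gamma D}<l\le q,\qquad\pi(d_1,d_l;t)>l^{-\theta}.\tag{14}$$

Convexity gives $I(a,b,\lambda^2s)\ge\lambda^2I(a,b,s)$. So, uniformly in $r<l$,

$$\pi(d_r,d_l;\lambda t)\le\pi(d_1,d_l;t)^{\lambda^2}e^{o(D)}.$$

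If no index satisfied (14), the remaining pairs would contribute at most

$$e^{o(D)}\sum_{l>e^{\gamma D}}l^{1-\theta\lambda^2}\to0.$$

This contradicts (13), and the claim follows.

Given $V_1$, the blocks $2,\dots,l$ are linked to block $1$ independently. Each link has probability above $l^{-\theta}$, since these blocks have rank at least $d_l$. The expected number of links is at least $e^{(1-\theta)\gamma D}/2$, so whp there are at least $M$ of them. Since $q>e^{\gamma D}\ge D^4$, Lemma 6.6(a) shows that $\mathcal P(t)$ is trivial whp.

**Part 2.** Independently enlarge each $V_r$ to a uniform subspace of dimension $d_{\max}$. This can only increase $\tau_*$, so Theorem 3.2 gives $n\tau_*^2\le(2+o_P(1))L$.

On the other hand, let $n\tau^2=(4-\epsilon)L$ with small fixed $\epsilon>0$. Lemma 6.1(a) gives

$$\mathbb EY(\tau)\ge\binom q2\pi(1,1;\tau)=q^{\epsilon/2+o(1)}.$$

By (6), $n\tau_0^2\ge(4-o_P(1))L$. Hence for $\lambda<\sqrt2$, whp $\tau_0>\lambda\hat\tau$, and $\mathcal G^0$ is not $\lambda\hat\tau$-separated. $\Box$
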